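# Learning a near-best path in a layered graph from an almost linear number of measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of noisy edge measurements needed to learn a good path in a layered graph with $m$ edges and paths of length $T$. The edge values have independent normal priors with arbitrary means and comparable variances, and the noise is normal. For a fixed noise level, we give a polynomial-time Monte Carlo policy whose expected opportunity cost is at most $T^2N^{-1+o(1)}$, on every layered graph, once the budget $N$ exceeds $m^{1+o(1)}$. Neither the exponent of $m$ nor that of $T$ can be lowered. A non-adaptive policy can have opportunity cost of order $mT/N$, up to a logarithmic factor. The proof rests on a covering theorem that limits the number of edges used by paths that are nearly optimal at every length scale.

## 1 Introduction

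Suppose that we have to commit to a path through a network whose edge values are unknown. Beforehand, we may spend a budget of $N$ noisy measurements on edges of our choice. Ryzhov & Powell (2011) gave this problem a Bayesian formulation and derived a knowledge gradient (KG) policy for it. They proved that KG is optimal for $N=1$ and finds the best path in the limit $N\to\infty$. The effects of graph size, graph structure and finite budgets were studied by simulation.

This paper asks how large the budget has to be. Let the graph have $m$ edges, and let every path have $T$ edges. Without noise, $m$ measurements reveal the best path. With noise, errors accumulate along a path, and two long paths can be nearly tied. Spreading the budget evenly brings the opportunity cost down to $\epsilon$ after about $mT/\epsilon$ measurements. We show that, on every layered graph, a sequential policy needs only
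$$\left(m+T^2/\epsilon\right)^{1+o(1)}$$
measurements. Up to the $o(1)$, the size of the graph is paid for once, and the price of accuracy depends only on the length of the path.

Most of the theory of Bayesian information collection concerns ranking and selection, where the alternative we measure is also the one we implement. Frazier et al. (2008) analyze KG in that setting, Ryzhov (2016) finds its limiting allocations, and Wang & Powell (2016) give finite-budget bounds under a submodularity assumption. Komiyama et al. (2021) show that the optimal Bayesian opportunity cost for a fixed set of Bernoulli alternatives is asymptotically of order $1/N$.

Paths also appear in combinatorial pure exploration. Chen et al. (2014) and Chen et al. (2017) express sample complexity through the gaps of the given instance, and Matsypura et al. (2026) sample edges to certify a shortest path. Such results leave open how many near-ties a large graph can have. For bounded values, the gap-free semi-bandit bounds of Audibert et al. (2014) translate into an opportunity cost of order $T\sqrt{m/N}$. We know of no earlier bound for general layered graphs that removes the polynomial dependence on $m$ at an almost linear budget.

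Our proof borrows from percolation and smoothed analysis. Shifting many random weights slightly to detect fluctuations goes back to Wehr & Aizenman (1990). The crowding of optimal paths is studied by Dembin et al. (2022) in the planar lattice, and by Alexander (2020) in general dimension under hypotheses on fluctuations and the limit shape. Lemma 3.1 is a tie-breaking estimate of the kind used by Beier & Vöcking (2006). Lemma 6.1 uses Harris's inequality in the manner of Janson (1990), along with the random ordering argument of Caro and Wei (see Alon & Spencer (2016)). In our setting there is no geometry or symmetry to rely on, and the prior means are arbitrary.

Our results assume a layered graph, independent normal priors with variances within a constant ratio, and normal noise. The contributions are as follows: 1) We give a policy with opportunity cost at most $T^2N^{-1+o(1)}$ for $N\ge m^{1+o(1)}$, at a fixed noise level. 2) We prove a covering theorem for nearly optimal paths, on which this guarantee rests. 3) We show that the exponents of $m$ and $T$ are optimal in the worst case, and that adaptivity is necessary. The guarantee is for a new policy, and we make no such claim for KG. The logarithmic factors are large, so the result identifies exponents and does not provide usable numerical constants.

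Section 2 sets up the model. Section 3 presents the policy and its guarantee, and Section 4 gives the lower bounds. The covering theorem is proved in the Appendix.

## 2 Mathematical model

The nodes of a directed graph are divided into layers $0,\dots,T$, with a single origin $a$ in layer $0$. Each edge goes from one layer to the next, and there are no parallel edges. A *full path* runs from $a$ to layer $T$. We assume that every node and edge lies on a full path. The edge set is $E$, with $|E|=m$, so there are at most $m+1$ nodes. We seek the full path of largest value. Shortest paths are covered by changing signs.

### 2.1 Beliefs and opportunity cost

The edge values $\mu_e\sim\mathcal N\left(\mu_e^0,(\sigma_e^0)^2\right)$ are independent. The means are arbitrary. We choose units so that $1/\kappa\le\sigma_e^0\le1$, where $\kappa$ is a fixed constant. A measurement of $e$ returns $\mu_e$ plus independent $\mathcal N(0,1/\beta)$ noise.

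Under any policy the posterior is again a product of normal distributions. After $n_e$ measurements of $e$, its variance is $\sigma_e^2=\left((\sigma_e^0)^{-2}+\beta n_e\right)^{-1}$. For a path $\rho$, let
$$\mu(\rho)=\sum_{e\in\rho}\mu_e,\qquad s(\rho)=\sum_{e\in\rho}\sigma_e^2 .$$

Let $\gamma$ be the true best full path, and $V=\mu(\gamma)$. After $N$ measurements under a policy $\pi$, we implement the full path $\gamma^\pi$ with the largest posterior mean. The expected opportunity cost is
$$OC^\pi(N)=\mathbb E\left(V-\mu(\gamma^\pi)\right).$$

### 2.2 The slack of a path

Let $V(u,v)$ be the largest true value of a path from $u$ to $v$, or $-\infty$ if there is none. A path that attains this value is an *optimal segment*. It is almost surely unique. Let $V(u)$ be the largest value of a path from $u$ to layer $T$. The *slack* of a path $\rho$ from $u$ to $v$ is
$$d(\rho)=V(u)-\mu(\rho)-V(v).$$
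By Bellman's equation, slack is non-negative and additive over edges. It depends only on edges after the layer of $u$. We write $d(u,v)=V(u)-V(u,v)-V(v)$ for the smallest slack from $u$ to $v$.

### 2.3 Conventions and standard tools

Put $M=m+\beta N+8$, $\Lambda=\log M$ and $\tau=1/\Lambda$. The positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. Likewise, $A$ stands for a quantity of the form
$$A=\Lambda^{C}\exp\left(C\sqrt{\log T\,\log\Lambda}\right)=M^{o(1)}. \tag{1}$$
An event holds *with high probability* (w.h.p.) if it fails with probability at most $Ce^{-c\Lambda^2}$. We may intersect $M^C$ such events. In Section 3 and the Appendix, $M$ exceeds a large constant. The hypothesis of Theorem 3.1 ensures this.

We use the following facts about the independent variables $\mu_e$.

* *Harris (1960).* Two decreasing events are non-negatively correlated.
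* *The BK inequality* (van den Berg & Kesten (1985); Arratia et al. (2018) for continuous variables). Increasing events $\mathcal E_1,\dots,\mathcal E_k$ *occur disjointly* if there are disjoint sets of coordinates whose values force the respective events. This has probability at most $\prod_iP(\mathcal E_i)$.
* *Prékopa (1973).* If $X$ is a convex function of a normal vector, then $\log P(X\le y)$ is concave in $y$.
* *Gaussian concentration* (Boucheron et al. (2013)). A $\lambda$-Lipschitz function of a standard normal vector differs from its mean by more than $y$ with probability at most $2e^{-y^2/2\lambda^2}$.

Finally, Cauchy–Schwarz applied to the likelihood ratio gives, for any edge set $I$ and event $\mathcal E$,
$$P(\mu+\eta 1_I\in\mathcal E)^2\le P(\mu\in\mathcal E)\,e^{\kappa^2\eta^2|I|}. \tag{2}$$

## 3 The square-root policy

Let $p_e$ be the posterior probability that $e\in\gamma$. The posterior expectation of $s(\gamma)$ is $\sum_ep_e\sigma_e^2$. An allocation $(n_e)$ of given total size minimizes $\sum_ep_e/n_e$ when $n_e\propto\sqrt{p_e}$. This suggests the following policy, denoted SR.

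1. Measure every edge $\lfloor N/3m\rfloor$ times.
2. Perform $\bar k=\lceil\log_2m\rceil+1$ rounds. In each round, draw $\lceil m^2\Lambda^2\rceil$ samples from the posterior, and let $\hat p_e$ be the fraction of samples whose best full path contains $e$. Measure each edge $e$
$$\left\lfloor\frac{N}{3\bar k}\cdot\frac{\sqrt{\hat p_e}}{\sum_f\sqrt{\hat p_f}}\right\rfloor\text{ times.}$$
3. Draw one more posterior sample. Let $H$ be the set of edges that, in this sample, lie on a full path within $\tau$ of the best. Measure each edge of $H$ exactly $\lfloor N/(3|H|)\rfloor$ times.

Each sample requires only a forward and a backward pass of dynamic programming.

**Theorem 3.1.** *In the model of Section 2, there is a factor $A$ of the form (1) such that, for every layered graph and all prior means,*
$$N\ge A\,m\max(1,1/\beta)\quad\text{implies}\quad OC^{SR}(N)\le A\,\frac{T^2}{\beta N}.$$

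### 3.1 The edges used by nearly optimal paths

The next two results concern the prior distribution alone. They are proved in the Appendix.

**Lemma 3.1.** *W.h.p., for every node $u$ and layer $t$, at most $\Lambda^2$ edges entering layer $t$ are the last edge of a path from $u$ with slack at most $\tau$.*

Let $K=\left\lceil2\Lambda^8\exp\sqrt{\log T\log\Lambda}\right\rceil$, and let $J\ge 0$ be the least integer with $K^J\ge T$. Put $\alpha_{-1}=0$ and $\alpha_j=K^j$ for $j\ge0$. A full path $x_0,\dots,x_T$, with $x_t=a$ for $t<0$, is *$\nu$-regular at $t$* if
$$d\left(x_{t-\alpha_j},x_{t-\alpha_{j-1}}\right)\le\sqrt{\nu\alpha_j},\qquad j=0,\dots,J. \tag{3}$$
This is the amount of slack that errors of variance $\nu$ per edge would produce.

**Theorem 3.2 (Covering).** *W.h.p., for every power of two $\nu\in[1/m,1]$, there is a set $E_\nu\subseteq E$, depending only on $\mu$, with*
$$|E_\nu|\le A\,(T+\nu m),$$
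*which contains the $t$-th edge of every full path that is $\nu$-regular at $t$, for all $t$. We may take $E_1=E$.*

### 3.2 The effect of one round

Fix a time between rounds. Let $\mu'$ be a sample from the current posterior, $\gamma'$ its best full path, and $V'=\mu'(\gamma')$. Given the data, $\mu$ and $\mu'$ are independent and identically distributed. Define
$$S=\mathbb E\,s(\gamma)=\mathbb E\,s(\gamma').$$

Let $s_*=\Lambda^{-4}/4$. Take $\bar s$ to be either $s_*$ or a number $2^k/m\le2T$ with $k\ge0$. Consider the paths $\rho$ between two given nodes with $s(\rho)\le\bar s$, possibly required to contain a given edge. If there are any, let $W(\cdot)$ be their largest value. Given the data, $W$ is $\sqrt{\bar s}$-Lipschitz in the standardized edge values. Hence, w.h.p., all these families satisfy
$$|W(\mu)-W(\mu')|\le\Lambda\sqrt{\bar s}. \tag{4}$$
In particular, if $\rho$ is a piece of $\gamma'$ from $u$ to $v$, then
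$$V(u,v)\ge\mu'(\rho)-\Lambda\sqrt{2s(\rho)+1/m},\qquad V'\ge V-\Lambda\sqrt{2s(\gamma)+1/m}. \tag{5}$$

**Proposition 3.1.** $\;\mathbb E\left(\sum_e\sqrt{p_e}\right)^2\le A\,(T^2+mS)$.

**Proof:** Assume (4), and let $\Sigma=s(\gamma)+s(\gamma')+T/m$. Cut $\gamma'$ into $n$ pieces with endpoints $u_0,\dots,u_n$. By (5) and Cauchy–Schwarz,
$$\sum_id(u_{i-1},u_i)=V-\sum_iV(u_{i-1},u_i)\le\Lambda\sqrt{2(n+1)\Sigma}.$$
Any $k$ non-overlapping pieces extend to such a partition with $n+1\le4k$. So at most $8\Lambda^2\Sigma/y^2$ non-overlapping pieces have endpoints with $d(u,v)>y$.

For fixed $j$, the intervals in (3) do not overlap when $t$ ranges over one residue class modulo $\alpha_j$. Thus (3) fails at this $j$ for at most $8\Lambda^2\Sigma/\nu$ values of $t$. It follows that $\gamma'$ is $\nu$-regular at all but $\Lambda^4\Sigma/\nu$ times.

Now condition on the data and on $\mu$. The edge probabilities of $\gamma'$ are still $p_e$. Let $Y$ be the conditional expectation of $\Lambda^4\Sigma+T\,1_{\{(4)\text{ fails}\}}$. On the event of Theorem 3.2,
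$$\sum_{e\notin E_\nu}p_e\le\min(T,Y/\nu).$$

Group the edges by the least $\nu$ for which $e\in E_\nu$. The first group has at most $A(T+2)$ edges and total probability at most $T$. For any other group, the product of size and total probability is at most
$$A(T+\nu m)\min(T,2Y/\nu)\le A(T^2+2mY).$$
Cauchy–Schwarz within each of the $O(\Lambda)$ groups gives $\left(\sum_e\sqrt{p_e}\right)^2\le A(T^2+mY)$.

Off the event of Theorem 3.2, we use the trivial bound $mT$. Since $\mathbb EY\le C\Lambda^4(S+T/m)$, the result follows. $\square$

### 3.3 Opportunity cost of the policy

**Proof of Theorem 3.1:** After the first phase, every edge has been measured at least once, and $\sigma_e^2\le6m/(\beta N)\le s_*/2$.

*The second phase.* Let $S_k$ be the value of $S$ after $k$ rounds. Then $S_{k+1}=\mathbb E\sum_ep_e\sigma_e^2$, where $p_e$ is computed before round $k+1$ and $\sigma_e^2$ after it. By Chernoff's bound, w.h.p. we have $\hat p_e\le2(p_e+m^{-2})$ for all $e$, and $\hat p_e\ge p_e/2$ whenever $p_e\ge m^{-2}$.

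Edges with $p_e<m^{-2}$ contribute at most $6/(\beta N)$ to the sum. For the other edges, the first phase makes up for the rounding, and their contribution is at most
$$\frac{3\bar k}{\beta N}\sum_f\sqrt{\hat p_f}\sum_{e:\,p_e\ge m^{-2}}\frac{p_e}{\sqrt{\hat p_e}}\le\frac{C\bar k}{\beta N}\Big(\sum_e\sqrt{p_e}\Big)^2 .$$
By Proposition 3.1, there is an $A_1$ of the form (1) with
$$S_{k+1}\le\frac{A_1}{\beta N}\left(T^2+mS_k\right).$$
The hypothesis gives $A_1m/(\beta N)\le1/2$. Since $S_0\le T$ and $2^{\bar k-1}\ge m$, we obtain
$$S_{\bar k}\le\frac{3A_1T^2}{\beta N}. \tag{6}$$

*The set $H$ contains a good path.* Let $\mu'$ be the sample that defines $H$. Let $V_H(\cdot)$ be the largest value of a full path inside $H$. Assume (4), and note that $\Lambda\sqrt{s_*}=\tau/2$.

If $s(\gamma)+s(\gamma')\le s_*$, each edge of $\gamma$ lies on a full path with $\mu'$-value at least $V-\tau/2\ge V'-\tau$. So $\gamma\subseteq H$.

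Otherwise, cut $\gamma'$ into at most $1+2s(\gamma')/s_*$ pieces, each with $s\le s_*$. Replace each piece $\rho'$ by the $\mu$-best path $\rho$ that has the same endpoints and $s(\rho)\le s_*$. By (4), $\mu(\rho)\ge\mu'(\rho')-\tau/2$. By (4) again, each edge of $\rho$ lies on a path between these endpoints with $\mu'$-value at least $\mu'(\rho')-\tau$. Hence $\rho\subseteq H$. Together with (5), this shows that in both cases
$$V-V_H(\mu)\le\Lambda^C\left(s(\gamma)+s(\gamma')\right).$$

Unconditionally, $\mu'$ has the prior distribution. So Lemma 3.1 gives $|H|\le\Lambda^2T$ w.h.p. If this fails, replace $H$ by its subset $\gamma'$ in the rest of the argument. We always have $V-V_H(\mu)\le2\sum_e|\mu_e-\mu'_e|$, whose second moment is at most $Cm^2$. The exceptional events therefore contribute at most $C/M$ to the expectation, and (6) yields
$$\mathbb E\left(V-V_H(\mu)\right)\le AT^2/(\beta N). \tag{7}$$

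*The third phase.* Each edge of $H$ is measured at least $n=\lfloor N/(3\Lambda^2T)\rfloor$ times. Let $z_e$ be the average noise in the first $n$ of these measurements. For $e\notin H$, let $z_e$ be an independent variable with the same law. Then $z$ is independent of $(\mu,H)$, with coordinate variance $v=1/(\beta n)$.

The implemented path is at least as good in expectation as the path $\hat\gamma$ that attains $V_H(\mu+z)$. Moreover,
$$\mu(\hat\gamma)=2(\mu+z)(\hat\gamma)-(\mu+2z)(\hat\gamma)\ge2V_H(\mu+z)-V_E(\mu+2z).$$
By Jensen's inequality, $\mathbb EV_H(\mu+z)\ge\mathbb EV_H(\mu)$. The variances of $\mu+2z$ are at most $1+4\kappa^2v$ times those of $\mu$, so convexity also gives
$$\mathbb EV_E(\mu+2z)\le\mathbb EV_E\left(\mu^0+\sqrt{1+4\kappa^2v}\,(\mu-\mu^0)\right)\le\mathbb EV+2\kappa^2vT\sqrt{2\log m}.$$
Consequently,
$$OC^{SR}(N)\le2\,\mathbb E\left(V-V_H(\mu)\right)+CvT\sqrt{\log m}. \tag{8}$$
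Since $v\le6\Lambda^2T/(\beta N)$, the theorem follows from (7). $\square$

**Remark 3.1.** *With $H=E$, the argument for (8) shows that uniform allocation has opportunity cost at most $CmT\sqrt{\log m}/(\beta N)$ for $N\ge m$.*

## 4 Lower bounds

In this section all priors are standard normal and $\beta=1$.

### 4.1 Effect of graph size and adaptivity

**Theorem 4.1.** *Let $T$ be even and $W\ge6$. There is a layered graph with $m=TW$ edges on which:*

*(a) every policy with $N\le m/12$ has $OC\ge cT/\sqrt{\log W}$;*

*(b) every non-adaptive policy has $OC\ge cT\min(1,m/N)/\sqrt{\log W}$.*

**Proof:** Put $T/2$ gadgets in series, each consisting of $W$ parallel routes with two edges. Let $X_i\sim\mathcal N(0,2)$ be the value of route $i$, and $Y_i$ the best value among the other routes of its gadget. Twice the loss is at least
$$\sum_i\left[(X_i-Y_i)^+1_{\{i\text{ not chosen}\}}+(Y_i-X_i)^+1_{\{i\text{ chosen}\}}\right].$$
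Given the data and $Y_i$, the $i$-th term has expectation at least the smaller of the conditional expectations of $(X_i-Y_i)^+$ and $(Y_i-X_i)^+$. Choose $q$ with $P(X_i>q)=1/W$. Then $P(0\le Y_i\le q)\ge1/3$.

For (a), at most one sixth of the $m/2$ routes are ever measured. So, in expectation, at least $m/12$ routes are unmeasured and have $0\le Y_i\le q$. Each of them contributes at least $\mathbb E(X_i-q)^+\ge c/(W\sqrt{\log W})$.

For (b), at least half of the routes receive at most $4N/m$ measurements. Their posterior variance is at least $v=\min\left((1+4N/m)^{-1},1/\log W\right)$. Additional information can only reduce the Bayes risk of the $i$-th term, so we may assume that the variance equals $v$.

The posterior mean is then $\mathcal N(0,2-v)$ and independent of $Y_i$. It lies within $\sqrt v$ of $Y_i$ with probability at least $c\sqrt{v\log W}/W$, and in that case the route contributes at least $c\sqrt v$. Summing over routes gives (b). $\square$

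### 4.2 Effect of path length

**Theorem 4.2.** *For each $\epsilon\in(0,1)$ there are constants $c_\epsilon,C_\epsilon>0$, and layered graphs with arbitrarily large $T$ and $m\le T^{C_\epsilon}$, on which every policy with $N\ge T^2\log m$ has $OC\ge c_\epsilon T^{2-\epsilon}/N$.*

**Proof:** Fix an integer $b\ge4^{1/\epsilon}$. We first build two-terminal graphs of length $b^k$ whose best value $X_k$ satisfies, for some $x_k$ and $\theta_k=4^{-k}$,
$$P(X_k>x_k)\ge\tfrac12,\qquad P(X_k>x_k+y)\le2e^{-\theta_ky}\quad(y\ge0). \tag{9}$$
For $k=0$, use a single edge.

Given the $k$-th graph, put $b$ copies in series, and let $Y$ be their best value minus $bx_k$. By (9), $\mathbb Ee^{\theta_k(X_k-x_k)/2}\le3$. Hence $P(Y>y)\le3^be^{-\theta_ky/2}$, while $P(Y>0)\ge2^{-b}$.

Let $y_*\ge0$ maximize $e^{\theta_ky/4}P(Y>y)$. The two bounds give $e^{\theta_ky_*/4}\le6^b$ and $P(Y>y_*)\ge12^{-b}$. Put $\lceil1/P(Y>y_*)\rceil$ copies of the series graph in parallel. By the choice of $y_*$, the result satisfies (9) with $x_{k+1}=bx_k+y_*$. The number of edges has grown by a factor of at most $b\,12^b$.

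The final graph consists of two parallel copies of the $k$-th graph, so $T=b^k$ and $\theta_k\ge T^{-\epsilon}$. Put $\Delta=T/\sqrt N$. Let $\Omega$ be the event that the best values of both copies lie in $(x_k,x_k+3/\theta_k]$ and differ by at most $\Delta$. Each value lies in this interval with probability at least $1/4$. Dividing the interval into cells of length $\Delta$ and applying Cauchy–Schwarz gives $P(\Omega)\ge c\theta_k\Delta$.

For $i=1,2$, let $\varphi_i$ add $2\Delta/T$ to each edge on the best path of copy $i$. That path remains best in its copy, so $\varphi_i$ is an injective piecewise translation. On $\Omega$, both best values are at most $CT\sqrt{\log m}$. Since $\Delta\sqrt{\log m}\le1$, the map $\varphi_i$ lowers the prior density by at most a constant factor.

For $\mu\in\Omega$, copy $i$ is better by at least $\Delta$ under $\varphi_i(\mu)$. The Kullback–Leibler divergence between the observations under $\varphi_1(\mu)$ and $\varphi_2(\mu)$ is at most $N(2\Delta/T)^2/2=2$. By the Bretagnolle–Huber inequality (Lattimore & Szepesvári (2020)), the two probabilities of choosing the wrong copy sum to at least $e^{-2}/2$. Integrating over $\Omega$ gives $OC\ge c\theta_k\Delta^2$. $\square$

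## 5 Conclusion

On a layered graph with independent normal priors of comparable variance, a fixed level of noise costs little more than reading the graph once. After an almost linear budget, the opportunity cost falls as $T^2/N$, up to a subpolynomial factor. No fixed allocation achieves this in general.

The proof uses the layers in an essential way, since raising all edges in a range of layers changes every competing path by the same amount. We do not know whether the result extends to all acyclic graphs, whether $A$ can be made polylogarithmic, or whether KG has the same guarantee.

## 6 Appendix

A *block* of length $\ell$ is the set of all edges between two layers that are $\ell$ apart. A *crossing* of a block is a path from its first layer to its last.

### 6.1 Proof of Lemma 3.1

Fix $u$ and $t$, and condition on all edges except those entering layer $t$. For such an edge $e=(i,j)$ reachable from $u$, put $X_e=V(u,i)+\mu_e+V(j)$. These variables are independent and normal. We must count those within $\tau$ of the maximum.

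W.h.p., $|\mu_e-\mu_e^0|\le\Lambda$ for all $e$. The maximum, rounded up to a multiple $x$ of $\tau$, then takes one of $O(\Lambda^2)$ values. For fixed $x$, let $n$ count the edges with $X_e\in(x-2\tau,x]$ and $|\mu_e-\mu_e^0|\le\Lambda$.

Comparing densities at distance $2\tau$ shows that $e$ is counted with probability at most $C_1P(X_e>x)$, for a constant $C_1$. By independence,
$$\mathbb E\left[(1+1/C_1)^{n}\,1_{\{\max_eX_e\le x\}}\right]\le\prod_e\left(P(X_e\le x)+P(X_e>x)\right)=1.$$
Markov's inequality and a union bound over $x,u,t$ complete the proof. $\square$

### 6.2 Isolated near-ties

Let $I$ be a block of length $\ell$. Fix a finite list of *candidates*. Each has a *type*, a crossing $\rho$ of $I$, and a value equal to $\mu(\rho)$ plus a constant. A candidate is *alive at level $y$* if its value exceeds $y$.

A type is *$R$-sparse at level $y$* if it has a unique best candidate, this candidate is alive, and its crossing shares edges with alive candidates of at most $R$ types, its own included.

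**Lemma 6.1.** *Let $y>0$. Let $\mathcal E$ be the event that no candidate is alive at level $0$, and at least $k$ types are $R$-sparse at level $-y$. Then*
$$P(\mathcal E)^3\le2^{-k/R}\,e^{\kappa^2y^2|I|/\ell^2}.$$

**Proof:** Work at level $0$, and let $\mathcal D$ be the event that no candidate is alive. Order the types. Call a candidate a *leader* if it is alive, is the unique best of its type, and shares no edge with an alive candidate of an earlier type. Distinct leaders have disjoint crossings.

For a set $\mathcal W$ of candidates, let $\mathcal A_{\mathcal W}$ be the event that all of them are leaders. Let $\mathcal D_{\mathcal W}\supseteq\mathcal D$ be the event that no candidate edge-disjoint from $\mathcal W$ is alive. Given the values on the edges of $\mathcal W$, both events are decreasing in the other values. Also, $\mathcal D_{\mathcal W}$ does not depend on the given values. Harris's inequality yields
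$$P(\mathcal A_{\mathcal W}\cap\mathcal D_{\mathcal W})\ge P(\mathcal A_{\mathcal W})P(\mathcal D).$$
On this intersection, the set of leaders is exactly $\mathcal W$. Summing over $\mathcal W$ gives
$$P(\mathcal D)\,\mathbb E\,2^{\#\text{leaders}}\le1 .$$

Now choose the order uniformly at random. Each $R$-sparse type supplies a leader with probability at least $1/R$. Let $\mathcal E'$ be the event that at least $k$ types are $R$-sparse at level $0$. By Jensen's inequality, $P(\mathcal D)P(\mathcal E')\le2^{-k/R}$.

Finally, $\mathcal E\subseteq\mathcal D$, and on $\mathcal E$ we have $\mu+(y/\ell)1_I\in\mathcal E'$. Apply (2). $\square$

### 6.3 Reducing the slack across one block

The main step replaces a set of reference nodes by a somewhat larger set, from which the paths of interest can be reached with much less slack.

**Proposition 6.1.** *Fix a block $B$ of length $\ell\ge\Lambda^8$, and numbers $\Delta\ge\Delta'\ge m^{-1/2}$. Put $Z=1+\Delta^2|B|/\ell^2$. W.h.p., for every set $Q$ of nodes at or before the first layer of $B$, there is a set $Q'$ of nodes of $B$ with*
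$$|Q'|\le\Lambda^C\left(|Q|+Z\Delta/\Delta'\right)$$
*and the following property. Let $x$ and $x'$ lie in the first and last layers of $B$. If $d(x,x')\le\Delta'$ and $d(u,x)\le\Delta$ for some $u\in Q$, then $d(u',x')\le2\Delta'$ for some $u'\in Q'$.*

There are two ways for nearly optimal paths to be numerous. They may repeatedly branch and recombine, which Steps 1–3 control with the BK inequality. Or they may stay apart, which Steps 4–6 control with Lemma 6.1.

**Proof:** Divide $B$ into $L=\lceil\Lambda^6\rceil$ consecutive *stages*, and each stage into $J_0=\lceil\log_2m\rceil+2$ consecutive *zones*. We can arrange that each zone has length at least $\ell/(2\Lambda^8)$. A *boundary node* is a node in a layer that begins or ends a stage. Put
$$\delta=\Lambda^{-168},\qquad r=\lceil\Lambda^2/\delta\rceil,\qquad R=12\Lambda^2J_0r,$$
$$\Delta_1=5L\Delta,\qquad n_0=\lceil\log_2(m+1)\rceil+1,\qquad n_1=\lceil\Lambda^4\rceil .$$

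**Step 1: low triples.** A *triple* $(u,v,I)$ consists of boundary nodes with a path from $u$ to $v$, and a zone $I$ between them. Given the values outside $I$, let $q$ and $q+w$ be the $\delta$- and $\sqrt\delta$-quantiles of $V(u,v)$. These depend only on edges between the layers of $u$ and $v$. The triple is *low* if $V(u,v)\le q-\Delta_1$.

*Claim.* W.h.p., no path of slack at most $\Delta_1$ visits, in order, nodes $u_1,v_1,\dots,u_{n_1},v_{n_1}$ that belong to low triples $(u_i,v_i,I_i)$. We allow $v_i=u_{i+1}$.

The precision-weighted average of the values in $I$ has variance at least $1/(\kappa^2m)$ and is independent of the deviations from it. It enters all crossings of $I$ equally. So $V(u,v)$ has conditional density at most $\kappa\sqrt m$. With Gaussian concentration, this gives
$$c\sqrt{\delta/m}\le w\le C\sqrt{T\log(1/\delta)}.$$
Hence $w$ lies in one of $O(\Lambda)$ classes $[w_0,2w_0)$.

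Put $\lambda=\log(1/\delta)$. By log-concavity, $P(V(u,v)\le q-y)\le\delta e^{-\lambda y/2w}$ for $y\ge0$. Take $\theta=\lambda/(8w_0)$, which is at most $\lambda/(4w)$. Splitting the range at $q$ and $q+w$, we find that, conditionally,
$$\mathbb Ee^{-\theta(V(u,v)-q)}\le2\delta+\sqrt\delta+\delta^{1/8}\le4\Lambda^{-21}. \tag{10}$$

If the claim fails, then $n=\lceil\Lambda^2\rceil$ of the low triples are in one class. Renumber them $1,\dots,n$. Fix the class, the node $u_1$, the zones $I_i$, and the layers of all $u_i$ and $v_i$. There are at most $CM\Lambda\cdot\Lambda^{20n}$ choices. Condition on the values outside $\bigcup_i I_i$.

Consider all sequences of triples that start at $u_1$, use these layers and zones, and lie in this class. Give each the score
$$\sum_{i\le n}q(u_i,v_i,I_i)+\sum_{i<n}V(v_i,u_{i+1})+V(v_n).$$
The scores are determined by the conditioning. Select a sequence $(u_i^*,v_i^*)$ with the largest score.

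If some low sequence lies on a path of slack at most $\Delta_1$, then $V(u_1)$ is at most its score, and so at most the largest score. On the other hand, $V(u_1)$ is at least the largest score plus $\sum_i\left(V(u_i^*,v_i^*)-q_i^*\right)$. This sum must therefore be non-positive. Its terms are conditionally independent, so by (10) this has probability at most $(4\Lambda^{-21})^n$. A union bound proves the claim.

**Step 2: the core.** A *bundle* for $(u,v,I)$ is a family of $r$ paths from $u$ to $v$ that are edge-disjoint in $I$ and have total slack at most $r\Delta_1$. If the triple is not low, each of these paths has value greater than $q-(r+1)\Delta_1$.

Fix a zone $I$ of length $\ell_I$, and condition on the values outside it. Suppose that there are $k$ bundles, for triples that are not low, which are mutually edge-disjoint in $I$. After we add $\eta=(r+1)\Delta_1/\ell_I$ to every edge of $I$, there are $kr$ disjointly occurring events of the form $\{V(u,v)\ge q\}$.

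Without the shift, the BK inequality bounds the probability of such a configuration by $(m+1)^{2k}(1-\delta)^{kr}\le e^{-2k}$. By (2), w.h.p. $k\le\Lambda^2+\kappa^2\eta^2|I|$ in every zone.

We construct the *core* of $I$ greedily, starting from the empty set. While some triple $(u,v,I)$ that is not low has a bundle avoiding the current core, choose one. Record the multisets of nodes at which its paths enter and leave $I$. Among the systems of $r$ edge-disjoint crossings that have these entries and exits and avoid the current core, take one of largest total value, and add its edges to the core. Reattaching the initial and final portions of the paths gives a bundle again.

The core has three properties.

* Over all zones, at most $\Lambda^CZ$ bundles are used. Each of their crossings has slack at most $r\Delta_1$.
* Any triple that has a bundle avoiding the final core of its zone is low.
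* The core of $I$ is determined by the record for $I$ and the values in $I$. Over all zones, there are at most $\exp(\Lambda^CZ)$ possible records of the above length.

Along each core crossing, mark the first node and each node at which the accumulated slack reaches a new multiple of $\Delta'$. Put the marked nodes into $Q'$. There are at most $\Lambda^CZ\Delta/\Delta'$ of them. Every core edge starts at a node that can be reached from $Q'$ with slack at most $\Delta'$.

**Step 3: heights.** A *specification* consists of a non-empty set $Q$, numbers $\theta_u\in\Delta\mathbb Z$ for $u\in Q$, and a record for each zone. If a record cannot be realized, the core of that zone is taken to be empty. The *true* specification for $Q$ has $V(u)\le\theta_u<V(u)+\Delta$ and the records of Step 2.

For any specification, let $U(x)=\max_{u\in Q}\left(V(u,x)-\theta_u\right)$. For a path $\rho$ in $B$ from $x$ to $y$, with $U(x)>-\infty$, define
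$$d^-(\rho)=U(y)-U(x)-\mu(\rho),\qquad D(\rho)=-U(x)-\mu(\rho)-V(y).$$
Both are $+\infty$ if $U(x)=-\infty$. Like $d$, the quantity $d^-$ is non-negative and additive, but it depends only on edges before the layer of $y$. Writing $D(x)=-U(x)-V(x)$, we have
$$D(\rho)=D(x)+d(\rho)=D(y)+d^-(\rho). \tag{11}$$
For the true specification, $D(x)\ge0$ at every node. So $D(\rho)$ bounds both $d(\rho)$ and $d^-(\rho)$.

A *forward fan* at a boundary node $x$ consists of a random path from $x$ across the next $j\ge1$ stages, and a zone $I$ in those stages, such that:

* the path always has $d\le4\Delta j$ and avoids the core of $I$;
* each edge of $I$ is used with probability at most $1/(2r)$.

Let $h^+(x)=0$ if $x$ has no forward fan. Otherwise, let $h^+(x)$ be one plus the maximum, over fans, of the smallest value of $h^+$ at a possible endpoint. Define backward fans and $h^-$ in the same way, using paths that end at $x$, with $d^-$ in place of $d$. For a fixed specification, $h^+(x)$ depends only on later edges and $h^-(x)$ only on earlier edges.

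*Claim.* For the true specification, $D(x)\le3\Delta$ implies $h^+(x),h^-(x)<n_0n_1$.

Suppose that $h^+(u)\ge h+n_0$. Starting at $u$, follow $n_0$ successive fans, each attaining the height of its starting node. This gives a random path with slack at most $\Delta_1$, whose endpoint has height at least $h$.

For a possible endpoint $v$ and a zone $I$ between $u$ and $v$, consider the paths from $u$ to $v$ that have slack at most $\Delta_1$ and avoid the core of $I$. We show that, for some $v$ and $I$, these paths can carry $r$ units of flow with unit capacity on each edge of $I$.

If not, linear programming duality gives, for each $v$ and $I$, non-negative weights on $I$ of total less than $r$, under which each such path has weight at least $1$. Give the remaining zones weight zero. Fix $v$, and multiply together the weights that the $n_0$ fan paths collect in their respective zones. Each factor has conditional expectation at most $1/2$. The product is at least $1$ if the random path ends at $v$. So it ends at $v$ with probability at most $2^{-n_0}<1/(m+1)$. This cannot hold for all $v$.

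By the integrality of minimum-cost flows, with slack as the cost, some triple $(u,v,I)$ with $h^+(v)\ge h$ has a bundle avoiding the core. This triple is low.

If $h^+(x)\ge n_0n_1$, we can repeat the argument $n_1$ times, starting from $x$. The concatenated fan paths span at most $L$ stages, so their slack is at most $4L\Delta$. This contradicts Step 1.

The backward case is the same. By (11), a concatenation of backward fan paths ending at $x$ has $d\le D\le3\Delta+4L\Delta\le\Delta_1$.

**Step 4: gates.** Let $\mathcal P$ be any family of crossings of one stage. We construct a set $G$ of edges, called *gates*, with two properties.

(i) Every optimal segment in $\mathcal P$ contains a gate.

(ii) For any $G'\subseteq G$ with $|G'|\ge R$, there are a zone $I$ and a random member of $\mathcal P$ that always contains an edge of $G'$ before $I$, and uses each edge of $I$ with probability at most $1/(2r)$.

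Give capacity $2^j$ to the edges of the $j$-th zone of the stage. Take a maximum fractional packing of $\mathcal P$ supported on at most $m$ paths, and an optimal dual solution $(y_e)$. Every member of $\mathcal P$ has $y$-weight at least $1$, and the packed paths have weight exactly $1$. Every edge with $y_e>0$ is saturated. The packing has total weight at most $2m<2^{J_0}$, so no edge of the last zone is saturated.

Select edges independently with probabilities $\min(1,\Lambda^2y_e)$. There are at most $(m+1)^2$ optimal segments. By Chernoff's bound, some outcome satisfies (i) and has at most $3\Lambda^2$ selected edges on every packed path. Let $G$ be such an outcome, chosen by a fixed rule.

For (ii), some zone $j<J_0$ contains at least $R/J_0$ edges of $G'$. The packed paths through these edges have total weight at least $2^jR/(3\Lambda^2J_0)$. Choose one of them with probability proportional to its weight. An edge of zone $j+1$ is then used with probability at most $6\Lambda^2J_0/R=1/(2r)$.

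**Step 5: counting sparse types.** Fix a specification, a stage $i$ with $1<i<L$, and integers $0\le h,h'<n_0n_1$.

Let $G^+$ be the gates for the crossings of stage $i+1$ that avoid the core, have $d\le3\Delta$, and end at a node with $h^+\ge h$. Let $G^-$ be the gates, constructed with the direction reversed, for the crossings of stage $i-1$ that avoid the core, have $d^-\le3\Delta$, and start at a node with $h^-\ge h'$. Neither set depends on the values in stage $i$.

Condition on the values outside stage $i$. A candidate is a path $\rho$ whose first edge is in $G^-$ and whose last edge is in $G^+$. Its type is this pair of edges, its crossing is its part in stage $i$, and its value is $-D(\rho)$. We call a type *sparse* if it is $R^2$-sparse at level $-4\Delta$.

By Lemma 6.1, the probability that all candidates have $D\ge0$, and that at least $k$ types are sparse, is at most $\exp\left(\Lambda^CZ-ck/R^2\right)$.

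W.h.p., $|\mu_e-\mu_e^0|\le\Lambda$ for all $e$. Each true $\theta_u$ then lies in a fixed set of at most $M^3$ values. So we need to consider at most $M^{4n}\exp(\Lambda^CZ)$ specifications with $|Q|=n$. Take a union bound over these and over $n,i,h,h'$.

Under a true specification, all candidates have $D\ge0$. Therefore, w.h.p., the true specification of every $Q$ has at most $\Lambda^C(|Q|+Z)$ sparse types in total. For each of them, add the starting node of its first gate to $Q'$. The set $Q'$ now has the required size.

**Step 6: verification.** Use the true specification. Let $x,x'$ be as in the statement, and let $\zeta$ be the optimal segment between them. Then $d(\zeta)\le\Delta'$ and $D(\zeta)\le3\Delta$. If $\zeta$ contains a core edge, Step 2 gives a node $u'\in Q'$ with $d(u',x')\le2\Delta'$. Assume that $\zeta$ avoids the core.

Let $x_0,\dots,x_L$ be the boundary nodes of $\zeta$. A fan can be extended along $\zeta$, so $h^+(x_i)$ is non-increasing in $i$ and $h^-(x_i)$ is non-decreasing. By Step 3, the two sequences change fewer than $2n_0n_1$ times in total. Since $L>6n_0n_1+3$, there are three consecutive stages $i-1,i,i+1$ over which both are constant, equal to $h$ and $h'$ respectively.

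By (i), $\zeta$ contains gates $f'\in G^-$ and $f\in G^+$ for this choice of $i,h,h'$. The part of $\zeta$ from $f'$ to $f$ is the best candidate of type $(f',f)$, and it is alive at level $-4\Delta$. Consider the alive candidates that share an edge with it in stage $i$.

Suppose that their last edges form a set $G'$ with $|G'|\ge R$. Draw the random crossing given by (ii). Starting at $x_{i-2}$, follow $\zeta$, switch to an alive candidate leading to the gate on this crossing, and then follow the crossing to its end. The resulting path spans three stages and has slack at most $3\Delta+4\Delta+3\Delta$. It is a forward fan whose endpoints have height at least $h$. This contradicts $h^+(x_{i-2})=h$.

Symmetrically, if the first edges of these candidates took $R$ or more values, we would obtain a backward fan contradicting $h^-(x_{i+1})=h'$.

Thus $(f',f)$ is sparse, and $Q'$ contains a node $u'$ of $\zeta$. This node satisfies $d(u',x')\le\Delta'$. $\square$

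### 6.4 Proof of Theorem 3.2

If $3\sqrt{\nu K}>\tau$, take $E_\nu=E$, which has at most $9K\Lambda^2\nu m$ edges. This includes the case $\nu=1$.

Otherwise, fix $t$. Let $j_*$ be the least $j\ge0$ with $\alpha_j\ge t$, and put $Q_{j_*}=\{a\}$. For $j=j_*-1,\dots,1$, let $B_{t,j}$ be the block from layer $t-\alpha_j$ to layer $t-\alpha_{j-1}$. Its length is at least $\alpha_j/2\ge\Lambda^8$. Apply Proposition 6.1 to $Q_{j+1}$, with $\Delta=2\sqrt{\nu\alpha_{j+1}}$ and $\Delta'=\sqrt{\nu\alpha_j}$. This gives a set $Q_j$ with
$$|Q_j|\le\Lambda^C\left(|Q_{j+1}|+K^{3/2}\left(1+\nu|B_{t,j}|/\alpha_j\right)\right).$$
W.h.p., the proposition applies simultaneously for all $t$, $j$ and $\nu$.

Let $x_0,\dots,x_T$ be $\nu$-regular at $t$. By (3) and downward induction, for $1\le j\le j_*$ some $u\in Q_j$ satisfies $d(u,x_{t-\alpha_{j-1}})\le2\sqrt{\nu\alpha_j}$. Combine the case $j=1$ with (3) for $j=0$. This shows that the $t$-th edge ends a path from $Q_1$ with slack at most $3\sqrt{\nu K}\le\tau$. For $t=1$, the same holds with $Q_1=\{a\}$.

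By Lemma 3.1, there are at most $\Lambda^2|Q_1|$ such edges. Let $E_\nu$ be their union over $t$. Since $\sum_t|B_{t,j}|\le\alpha_jm$,
$$|E_\nu|\le\Lambda^{C(J+1)}K^{3/2}\,(T+\nu m).$$
Finally, $J\le1+\sqrt{\log T/\log\Lambda}$, so the leading factor has the form (1). $\square$
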